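# A TOPOLOGICAL LYUSTERNIK THEOREM FOR INTERVAL-LIPSCHITZ CONSTRAINTS IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the feasible set $\{x\in A: g(x)\in B\}$, where $A$ and $B$ are closed convex sets in separable Banach spaces and $g$ is nonsmooth, with possibly infinite-dimensional range. We assume that the increments of $g$ are generated by a convex, pointwise compact set of linear operators, and that these operators satisfy Robinson's constraint qualification uniformly. The first assumption holds for every continuous interval-Lipschitz mapping without remainder into a Banach lattice with compact order intervals. If one linearized feasible set is not locally compact, the feasible set is locally homeomorphic to Hilbert space. Otherwise it is locally compact and has the local homology of its linearizations. The homeomorphism cannot in general be bi-Lipschitz.

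**KEY WORDS AND PHRASES.** Interval-Lipschitz Mapping, Constraint Qualification, Feasible Set, Hilbert Manifold.

**2020 AMS SUBJECT CLASSIFICATION CODE.** Primary: 49J52. Secondary: 90C48, 57N20.

## 1. INTRODUCTION.

Our aim is to describe the feasible set of a nonsmooth program in infinite dimensions near a point where a constraint qualification holds.

For a smooth equality constraint with surjective derivative, the theorems of Lyusternik [2] and Graves [3] identify the tangent space with the kernel. If the kernel is complemented, the implicit function theorem makes the feasible set a manifold. Robinson [4] extended the stability theory to systems $x\in A$, $g(x)\in B$. In finite dimensions, Guddat, Jongen and Rückmann [5] showed that the Mangasarian–Fromovitz condition yields a manifold with boundary.

Reiland [1] introduced interval-Lipschitz mappings to treat such systems without differentiability, with emphasis on infinite-dimensional equality constraints. His Kuhn–Tucker theorem takes as a hypothesis that the subgradients describe the tangent cone. This leaves a prior question: how much do the subgradients say about the feasible set itself?

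Clarke's implicit function theorem [6] gives an answer when there is one subspace on which all subgradients are invertible. Surjectivity does not supply such a subspace. Without one, the closest results known to us are of three kinds:

- open mapping theorems, due to Ioffe [7], Páles [8], and Cibulka, Fabian and Ioffe [9];
- continuous selections of solutions, due to Arutyunov, Izmailov and Zhukovskiy [10] for Lipschitz equations in finite dimensions, and to Ekeland and Séré [11] for differentiable equations in Banach spaces;
- Kondo's approximation of nonsingular Lipschitz mappings by smooth fibrations [12].

These results do not determine the topological type of the feasible set. We determine it in separable spaces, under the compactness and uniformity hypotheses (H1) and (H2) of Section 2, whenever a linearized feasible set is not locally compact. The feasible set is then locally homeomorphic to $\ell^2$, and so to each of its linearizations. Infinitely many equations, infinitely many inequalities and a convex set constraint may be present together.

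The main difficulty is to show that the feasible set is large. With finitely many equations, all errors can be corrected inside one finite-dimensional subspace, and the remaining directions are free. With infinitely many equations there may be no free direction, and a correction can undo the step that made it necessary. We first carry an infinite separated set from the kernel of a subgradient to *some* level set of $g$, letting the level drift. We then use compactness to return to the required level by corrections that lie in a compact set. Such corrections cannot destroy the separation. Toruńczyk's characterization of Hilbert manifolds [13] completes the argument.

Section 2 relates the hypotheses to interval-Lipschitz mappings. Section 3 constructs the corrections and transports separated sets. Section 4 contains the local theorem, a global version, and two examples that mark their limits.

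## 2. INTERVAL-LIPSCHITZ MAPPINGS AND THE CONSTRAINT QUALIFICATION.

Throughout, $X$ and $V$ are real separable Banach spaces and $\mathbb B$ is the closed unit ball of the space at hand. The space $\mathcal L(X,V)$ carries the topology of pointwise convergence.

**DEFINITION 1.** Let $\mathcal A\subset\mathcal L(X,V)$ be nonempty, convex and compact. A mapping $g$ is *controlled* by $\mathcal A$ on $U\subset X$ if for all $x,x'\in U$ there is $T\in\mathcal A$ with
$$g(x)-g(x')=T(x-x').$$

This is an exact form of Ioffe's strict prederivative [7]. By the uniform boundedness principle, $\mathcal A$ is norm bounded. Hence controlled mappings are Lipschitz, and
$$\mathcal A(Z):=\{Tz:T\in\mathcal A,\ z\in Z\}\ \text{ is compact whenever } Z \text{ is compact.} \tag{2.1}$$
In particular, controlled mappings are compactly Lipschitzian in the sense of Thibault [14]. Convex combinations of mappings controlled by $\mathcal A$ are controlled by $\mathcal A$.

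Suppose $V$ is a Banach lattice. According to [1], $g$ is *interval-Lipschitz* at $\bar x$ if there are neighborhoods $N$ of $\bar x$ and $W$ of $0$, a number $\epsilon>0$, and mappings $m,M:W\to V$ such that
$$t^{-1}[g(x+th)-g(x)]\in[m(h),M(h)]+r(t,x;h)\qquad(x\in N,\ h\in W,\ 0<t\le\epsilon).$$
Here the remainder $r$ tends to $0$ as $t\downarrow0$ and $x\to\bar x$. The subdifferential $\partial g(\bar x)$ consists of the continuous linear minorants of $g^0(\bar x;\cdot)$, the order upper limit of these quotients.

**PROPOSITION 1.** Let $V$ be a Banach lattice with compact order intervals, such as $c_0$ or $\ell^p$, $1\le p<\infty$. Let $g$ be continuous and interval-Lipschitz at $\bar x$ with $r\equiv0$. For an open ball $U\subset N$ centered at $\bar x$, put
$$P_U(h)=\sup\{t^{-1}[g(x+th)-g(x)]: t>0,\ x\in U,\ x+th\in U\}.$$
Then $P_U$ is continuous and sublinear, and $g$ is controlled on $U$ by the set $\partial_Ug$ of linear minorants of $P_U$. Moreover, $\partial g(\bar x)=\bigcap_U\partial_Ug$.

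**PROOF.** Compactness of the intervals implies that $V$ is order complete and has order continuous norm. Choose $\alpha>0$ with $\alpha h\in W$. Subdividing segments shows that the quotients above lie in $\alpha^{-1}[m(\alpha h),M(\alpha h)]$, so $P_U(h)$ exists.

Positive homogeneity is clear. For subadditivity, divide a segment in direction $h+k$ into pieces so short that each can be replaced, inside $U$, by a step in direction $h$ followed by a step in direction $k$.

The element $Q(h)=P_U(h)\vee P_U(-h)$ is the supremum of the moduli of the quotients. By order continuity, the seminorm $\|Q(h)\|$ is the supremum of the norms of finite suprema of these moduli. It is therefore lower semicontinuous, and so continuous by Baire's theorem. Since $|P_U(h)-P_U(k)|\le Q(h-k)$, the operator $P_U$ is continuous.

A linear minorant satisfies $Th\in[-P_U(-h),P_U(h)]$. Thus it is bounded, and $\partial_Ug$ is compact by Tychonoff's theorem. For $x,x'\in U$, the mapping $s(x-x')\mapsto s[g(x)-g(x')]$ is dominated by $P_U$ on the line spanned by $x-x'$. The Hahn–Banach–Kantorovich theorem extends it to a member of $\partial_Ug$. The last assertion follows from $g^0(\bar x;h)=\inf_UP_U(h)$. ∎

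**REMARK.** Apart from the compactness of $\partial_Ug$, the proof needs only an order continuous norm. So let $f$ be continuous and interval-Lipschitz without remainder, with values in such a lattice, and let a bounded operator $J$ map order intervals to relatively compact sets. Then $J\circ f$ is controlled by the closure of $J\circ\partial_Uf$. Adding a linear operator preserves control. This covers, for instance, $u\mapsto-\Delta u+\varphi(u)$ from $H^1_0$ to $H^{-1}$ of a bounded domain, with $\varphi$ Lipschitz.

Let $A\subset X$ and $B\subset V$ be closed and convex, and let
$$\bar x\in S:=\{x\in A:g(x)\in B\}.$$
Our hypotheses are as follows.

**(H1)** Near $\bar x$ we have $g=g_0+\rho$, where $g_0$ is controlled by $\mathcal A$ and the Lipschitz constant of $\rho$ on $\bar x+s\mathbb B$ tends to $0$ with $s$.

**(H2)** There is $\delta>0$ such that, for every $T\in\mathcal A$,
$$\delta\mathbb B\subset T\big((A-\bar x)\cap\mathbb B\big)-\big((B-g(\bar x))\cap\mathbb B\big).$$

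Hypothesis (H1) allows any strictly differentiable summand, since its derivative can be added to $\mathcal A$. For a single $T$, (H2) is Robinson's condition. For an equality constraint ($A=X$, $B=\{0\}$), it says that the members of $\mathcal A$ are uniformly surjective.

The *linearized feasible sets* are the closed convex sets
$$S_T=\{x\in A:g(\bar x)+T(x-\bar x)\in B\},\qquad T\in\mathcal A.$$

## 3. CORRECTIONS AND LEVEL SETS.

Assume (H1) and (H2). We begin with three normalizations.

First, introduce a slack variable. Replace $X$ by $X\times V$ with the maximum norm, $g$ by $(x,b)\mapsto g(\bar x+x)-g(\bar x)-b$, and each $T$ by $(x,b)\mapsto Tx-b$. Put $C=(A-\bar x)\times(B-g(\bar x))$. Passing to graphs identifies the old feasible sets homeomorphically with the new ones near the base point. We may thus suppose that
$$\bar x=0,\quad g(0)=0,\quad S=C\cap g^{-1}(0),\quad S_T=C\cap\ker T,$$
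and that, with $D=C\cap\mathbb B$,
$$\delta\mathbb B\subset T(D)\qquad(T\in\mathcal A). \tag{3.1}$$

Second, give the target $V$ an equivalent Gâteaux differentiable norm, and adjust $\delta$. The derivative $\mu_y$ of this norm at $y\ne0$ has norm one and is norm-to-weak\* continuous in $y$; see [15].

Third, rescale the norm of $X$ so that the old ball of radius $s<1$ becomes the unit ball. By convexity, (3.1) then holds with $s\delta$ in place of $\delta$, while Lipschitz constants are multiplied by $s$. For small $s$ this makes $g$ admissible on the open unit ball, in the following sense.

**DEFINITION 2.** A mapping on an open set is *admissible* if it is the sum of a mapping controlled by $\mathcal A$ and a mapping with Lipschitz constant at most $\delta/4$.

Admissibility is preserved by convex combinations and by adding constants. Put
$$K=4/\delta,\qquad L=\delta+\sup_{T\in\mathcal A}\|T\|,\qquad r_1=1/(8KL).$$
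Admissible mappings are $L$-Lipschitz, and $KL\ge4$.

The next construction adapts the pseudo-gradient fields of Palais [16].

**PROPOSITION 2.** There is a locally Lipschitz mapping $v:V\setminus\{0\}\to D$ such that
$$\langle\mu_y,Tv(y)\rangle\le-\delta/2\qquad(y\neq0,\ T\in\mathcal A).$$
Each $y\ne0$ has a neighborhood on which $v$ takes values in a finite-dimensional subspace.

**PROOF.** Fan's minimax theorem [17] and (3.1) give
$$\inf_{h\in D}\max_{T\in\mathcal A}\langle\mu_y,Th\rangle=\max_{T\in\mathcal A}\inf_{h\in D}\langle\mu_y,Th\rangle\le-\delta .$$
Choose $h_y\in D$ with $\langle\mu_y,Th_y\rangle<-\delta/2$ for all $T$. Since $\mathcal A(\{h_y\})$ is compact, the inequality persists when $\mu_y$ is replaced by $\mu_{y'}$ with $y'$ near $y$. Combine the vectors $h_y$ by a locally finite, locally Lipschitz partition of unity. ∎

**PROPOSITION 3.** Let $G$ be admissible on an open set $O$, and suppose $d+K\|G(d)\|D\subset O$. One can assign to $(G,d)$ a vector
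$$\Delta(G,d)\in K\|G(d)\|D\quad\text{with}\quad G(d+\Delta(G,d))=0,$$
so that the following hold.

(i) If admissible mappings $G_p$ on $O$ depend pointwise continuously on a parameter $p$, then $\Delta(G_p,d)$ is continuous in $(p,d)$ where it is defined.

(ii) If each $G_i$ is controlled by $\mathcal A$ and the set $\{G_i(d_i)\}_{i\in I}$ is relatively compact, then $\{\Delta(G_i,d_i)\}_{i\in I}$ is relatively compact.

**PROOF.** If $G(d)=0$, put $\Delta=0$. Otherwise solve
$$u'=\|G(u)\|\,v(G(u)),\qquad u(0)=d,$$
and write $y(s)=G(u(s))$.

Fix $s$, and abbreviate $y=y(s)$ and $v=v(y)$. As $\sigma\downarrow0$,
$$y(s+\sigma)=y+\sigma\|y\|\,(T_\sigma v+w_\sigma)+o(\sigma),\qquad T_\sigma\in\mathcal A,\quad\|w_\sigma\|\le\delta/4 .$$
The Gâteaux expansion of the norm at $y$ is uniform on compact sets of directions, in particular on $\mathcal A(\{v\})$. By Proposition 2, the upper right derivative of $\|y(s)\|$ is therefore at most $-\|y(s)\|/K$. Together with the Lipschitz bound for $G$, this gives
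$$e^{-Ls}\|G(d)\|\le\|y(s)\|\le e^{-s/K}\|G(d)\|. \tag{3.2}$$

Since $D$ is closed, convex and contains $0$, we have $u(s)-d\in K\|G(d)\|D$. Thus the solution exists for all $s\ge0$ and converges to a zero of $G$. Define $\Delta=\lim_{s\to\infty}u(s)-d$. Then
$$\|d+\Delta-u(s)\|\le Ke^{-s/K}\|G(d)\|. \tag{3.3}$$

(i) Where $G_p(d)\ne0$, Gronwall's inequality shows that $u(s)$ depends continuously on $(p,d)$, and (3.3) passes this to the limit. Where $G_p(d)=0$, use $\|\Delta\|\le K\|G_p(d)\|$.

(ii) By this last bound and (3.3), it suffices to assume $\|G_i(d_i)\|\ge\eta>0$ and to prove that $\{u_i(s_0)-d_i\}$ is relatively compact for each finite $s_0$.

On $[0,s_0]$ the curves $y_i$ are uniformly Lipschitz and, by (3.2), bounded away from $0$. Put
$$Y_\sigma=\{y_i(s):i\in I,\ s\le\sigma\}.$$
The numbers $\sigma\in[0,s_0]$ for which $Y_\sigma$ is totally bounded form a closed interval containing $0$. Let $\sigma$ be its right endpoint.

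The closure of $Y_\sigma$ is compact in $V\setminus\{0\}$. On some uniform neighborhood of it, $v$ takes values in one finite-dimensional subspace $E$. For some $\sigma'>\sigma$, all the curves stay in this neighborhood up to time $\min(\sigma',s_0)$. Up to that time the vectors $u_i(s)-d_i$ lie in a fixed compact subset $Z$ of $E$. Hence
$$y_i(s)\in y_i(0)+\mathcal A(Z).$$
By (2.1), these points form a totally bounded set. So $\sigma=s_0$, and $u_i(s_0)-d_i\in Z$ for all $i$. ∎

In the rest of this section, admissible mappings are defined on the open unit ball.

**PROPOSITION 4.** Let $G$ be admissible. On the set of $x\in C\cap r_1\mathbb B$ with $4K\|G(x)\|\le1$ there is a continuous mapping $R_G$ into $C\cap G^{-1}(0)$ such that
$$\|R_G(x)-x\|\le4K\|G(x)\|. \tag{3.4}$$
If $G(0)=0$, its domain is all of $C\cap r_1\mathbb B$.

**PROOF.** Put $R_G(x)=x$ if $G(x)=0$. Otherwise let $t=4K\|G(x)\|$ and
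$$G_x(d)=t^{-1}G((1-t)x+td).$$
This mapping is admissible, and $K\|G_x(0)\|\le\frac14+KL\|x\|\le\frac38$. Define
$$R_G(x)=(1-t)x+t\Delta(G_x,0).$$
This point belongs to $C$, is a zero of $G$, and lies within $t$ of $x$. Continuity follows from Proposition 3(i) and (3.4). If $G(0)=0$, then $4K\|G(x)\|\le4KLr_1=\frac12$. ∎

Fix an integer $n\ge128K^2L^2$. A sequence is *$a$-separated* if its terms are at mutual distance at least $a>0$.

The next result is the central step. Its constants do not depend on the two mappings.

**PROPOSITION 5.** Let $G^0$ and $G^1$ be admissible. Suppose $G^0$ is constant on an $a$-separated sequence in $C\cap2^{-n}r_1\mathbb B$. Then $G^1$ is constant on a $2^{-n}a$-separated sequence in $C\cap r_1\mathbb B$.

**PROOF.** Put $G^\lambda=(1-\lambda)G^0+\lambda G^1$, $\alpha_k=2^{k-n}r_1$ and $a_k=2^{-k}a$. Suppose that $k<n$ and that $G^{k/n}$ is constant on an $a_k$-separated sequence $(d_j)$ in $C\cap\alpha_k\mathbb B$.

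The mutual distances lie in $[a_k,2\alpha_k]$. Color each pair of indices by the dyadic subinterval containing its distance. By Ramsey's theorem, used as in Brunel and Sucheston [18], we may pass to a subsequence with
$$b\le\|d_i-d_j\|\le2b\qquad(i\ne j),$$
where $a_k\le b\le2\alpha_k$.

Let $H=G^{(k+1)/n}-G^{(k+1)/n}(d_1)$. Since $G^{k/n}(d_j)=G^{k/n}(d_1)$,
$$\|H(d_j)\|=\frac1n\big\|(G^1-G^0)(d_j)-(G^1-G^0)(d_1)\big\|\le\frac{4Lb}{n}\le\frac b{16K}.$$
Thus $d_j'=R_H(d_j)$ is defined and $\|d_j'-d_j\|\le b/4$. The new sequence lies in $C\cap\alpha_{k+1}\mathbb B$ and is $b/2$-separated, hence $a_{k+1}$-separated. The mapping $G^{(k+1)/n}$ is constant on it. Induction completes the proof. ∎

**REMARK.** The value of $G^1$ on the resulting sequence is not prescribed. Holding the level fixed would produce errors proportional to $\|d_j\|$, which may be far larger than the separation. Letting it drift keeps the errors proportional to $b$.

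## 4. THE STRUCTURE OF THE FEASIBLE SET.

In Propositions 6 and 7 we retain the normalizations of Section 3 and write $R=R_g$. We also assume that $S_T$ is not locally compact for some $T\in\mathcal A$.

The first result moves a compact set of feasible points away from any given compact set, by a fixed proportion of the step length.

**PROPOSITION 6.** There are $c>0$ and $r_2\in(0,r_1/3]$ with the following property. Let $Q\subset S\cap r_2\mathbb B$ and $Z\subset X$ be compact, and let $0<t\le r_2$. Then there is a continuous $f:Q\to S$ such that
$$\|f(x)-x\|\le2t,\qquad\operatorname{dist}(f(x),Z)\ge ct\qquad(x\in Q).$$

**PROOF.** A closed convex set with one compact neighborhood is locally compact, as one sees by dilation. Hence $S_T\cap2^{-n}r_1\mathbb B$ contains an $a$-separated sequence for some $a>0$. Put $c_0=2^{-n-1}a$, and note that $c_0\le1$. Choose $r_2\le r_1/3$ so that $\rho$ has Lipschitz constant at most $c_0/(24K)$ on $2r_2\mathbb B$.

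Given $Q$, $Z$ and $t$, define for $\|x\|\le r_2$
$$H_x(e)=t^{-1}\big[g_0((1-t)x+te)-g_0(x)\big].$$
Each $H_x$ is controlled by $\mathcal A$ on the open unit ball, and $H_x(x)=0$.

Apply Proposition 5 to $G^0=T$ and $G^1(d)=2H_0(d/2)$, and halve the resulting sequence. This gives a $c_0$-separated sequence $(e_j)$ in $\frac12D$ such that $\|e_j\|\le r_1/2$ and $H_0(e_j)=y$ is independent of $j$.

For $x\in Q$,
$$H_x(e_j)-y=t^{-1}\big[g_0((1-t)x+te_j)-g_0(te_j)\big]-t^{-1}\big[g_0(x)-g_0(0)\big].$$
The right side belongs to $t^{-1}[\mathcal A((1-t)Q)-\mathcal A(Q)]$. By (2.1), the set of all residuals $H_x(e_j)$, with $x\in Q$ and $j\ge1$, is therefore relatively compact. Also,
$$K\|H_x(e_j)\|\le KL\|e_j-x\|\le\tfrac18 .$$
Thus Proposition 3 applies, and we may set
$$z_j(x)=(1-t)x+t\big(e_j+\Delta(H_x,e_j)\big).$$

Since $e_j+\Delta(H_x,e_j)\in\frac58D$, each $z_j$ is a continuous mapping from $Q$ to $C$ with
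$$\|z_j(x)-x\|\le t,\qquad g_0(z_j(x))=g_0(x).$$
By Proposition 3(ii), there is one compact set $Y$ containing $z_j(x)-te_j$ for all $x\in Q$ and all $j$.

The points $te_j$ are $c_0t$-separated, so they cannot all lie within $c_0t/3$ of the compact set $Z-Y$. Choose $j$ for which $te_j$ does not. Then
$$\operatorname{dist}(z_j(x),Z)\ge c_0t/3\qquad\text{for every }x\in Q.$$

It remains to remove the contribution of $\rho$. As $g(x)=0$,
$$\|g(z_j(x))\|=\|\rho(z_j(x))-\rho(x)\|\le\frac{c_0t}{24K}.$$
By (3.4), $R$ moves $z_j(x)$ by at most $c_0t/6$. Take $f=R\circ z_j$ and $c=c_0/6$. ∎

Recall that a family of sets is *discrete* if every point has a neighborhood meeting at most one member. Two mappings are *$\mathcal U$-close* if their values at each point lie in a common member of $\mathcal U$. We write $I^\infty$ for the Hilbert cube.

A metrizable space $\Omega$ has the *discrete approximation property* if, for every open cover $\mathcal U$ and all continuous $\phi_i:I^\infty\to\Omega$ ($i\ge1$), there are continuous $\phi_i'$, $\mathcal U$-close to $\phi_i$, whose images form a discrete family. We use the following result.

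**TORUŃCZYK'S THEOREM** [13]. A separable, completely metrizable absolute neighborhood retract (ANR) with the discrete approximation property is locally homeomorphic to $\ell^2$. If it is also an absolute retract, it is homeomorphic to $\ell^2$.

Escape from compact sets was used to verify this property for groups and convex sets by Dobrowolski and Toruńczyk [19]. The next proof is in the same spirit.

**PROPOSITION 7.** The space $\Omega=\{x\in S:\|x\|<r_2\}$ has the discrete approximation property.

**PROOF.** Put $\kappa=2+8KL$ and $\theta=\min\{\frac12,c/(4\kappa)\}$, and let $\mathcal U$ be an open cover of $\Omega$.

For $x\in\Omega$, let $8\kappa\tau(x)$ be the supremum of those $s\le r_2$ for which $\{x'\in S:\|x'-x\|<s\}$ lies in a member of $\mathcal U$. The function $\tau$ is positive and Lipschitz, and $\tau\le r_2$.

We claim that for each continuous $\phi:I^\infty\to\Omega$ and each compact $Z$, there is a continuous $\phi':I^\infty\to S$ with
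$$\|\phi'(q)-\phi(q)\|\le4\kappa\,\tau(\phi(q)),\qquad\operatorname{dist}(\phi'(q),Z)\ge\tfrac12c\theta\,\tau(\phi(q)). \tag{4.1}$$
The first inequality implies that $\phi'$ takes values in $\Omega$ and is $\mathcal U$-close to $\phi$.

Put $t_k=\theta^kr_2$. Choose continuous $\chi_k:I^\infty\to[0,1]$ equal to $1$ where $\tau\circ\phi\ge t_k$ and to $0$ where $\tau\circ\phi\le t_k/2$. Starting from $\psi_{-1}=\phi$, define
$$\psi_k=R\big((1-\chi_k)\psi_{k-1}+\chi_k\,f_k\circ\psi_{k-1}\big),$$
where $f_k$ is given by Proposition 6 for the data $\psi_{k-1}(I^\infty)$, $Z$ and $t_k$.

The argument of $R$ lies in $C\cap r_1\mathbb B$, within $2t_k$ of a point of $S$. So (3.4) gives $\|\psi_k-\psi_{k-1}\|\le\kappa t_k$, and $\psi_k=\psi_{k-1}$ where $\chi_k=0$. At every stage, therefore,
$$\|\psi_k(q)-\phi(q)\|\le\kappa\sum_{t_l<2\tau(\phi(q))}t_l\le4\kappa\,\tau(\phi(q)).$$
Thus $\psi_k$ takes values in $\Omega$ and the construction can continue. Stop at an index $N$ with $t_N\le\min\tau\circ\phi$, and let $\phi'=\psi_N$.

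Given $q$, let $k$ be the least index with $t_k\le\tau(\phi(q))$. Then $t_k\ge\theta\tau(\phi(q))$ and $\chi_k(q)=1$, so $\operatorname{dist}(\psi_k(q),Z)\ge ct_k$. The later steps move this point by at most $2\kappa\theta t_k\le ct_k/2$. This proves (4.1).

Now let $(\phi_i)$ be given. Put $\phi_1'=\phi_1$, and construct $\phi_i'$ by (4.1) with $Z=\bigcup_{l<i}\phi_l'(I^\infty)$. The images are disjoint compact sets.

If they do not form a discrete family, there are $i_1<i_2<\cdots$ and points $q_k$ with $\phi'_{i_k}(q_k)\to p\in\Omega$. The second inequality in (4.1) gives $\tau(\phi_{i_k}(q_k))\to0$. The first then gives $\phi_{i_k}(q_k)\to p$. Hence $\tau(p)=0$, a contradiction. ∎

We return to the notation of Section 2.

**THEOREM 1 (LINEARIZATION OF THE FEASIBLE SET).** Let $X$ and $V$ be separable Banach spaces, let $A$ and $B$ be closed and convex, and assume (H1) and (H2) at $\bar x\in S$.

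(a) Some open neighborhood of $\bar x$ in $S$ is an ANR. For every $T\in\mathcal A$, the local singular homology groups satisfy
$$H_*(S,S\setminus\{\bar x\})\cong H_*(S_T,S_T\setminus\{\bar x\}).$$

(b) If one of the sets $S_T$ is locally compact, then all of them are, and $\bar x$ has a compact neighborhood in $S$.

(c) Otherwise $\bar x$ has an open neighborhood in $S$ that is homeomorphic to $\ell^2$. In particular, near $\bar x$ the set $S$ is homeomorphic to each $S_T$.

**PROOF.** Use the normalizations of Section 3.

(a) For $s\le r_1$, let $\Omega_s=\{x\in S:\|x\|<s\}$. The mapping $R$ retracts a relatively open subset of $C$ onto $\Omega_s$, namely $R^{-1}(\Omega_s)\cap\{\|x\|<r_1\}$. Convex sets are absolute retracts by Dugundji's theorem, so $\Omega_s$ is an ANR. It is separable and completely metrizable.

For the homology, let $G^\lambda=(1-\lambda)T+\lambda g$, let $S^\lambda$ be its zero set in $C$, and write $R^\lambda=R_{G^\lambda}$. Suppose $|\lambda-\lambda'|\le1/n$, $x\in S^\lambda$ and $\|x\|\le r_1/2$. Then $\|G^{\lambda'}(x)\|\le2L\|x\|/n$, so
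$$\|R^{\lambda'}(x)-x\|\le\frac{\|x\|}{16KL}.$$
If $x_s$ lies on the segment from $x$ to $R^{\lambda'}(x)$, then (3.4) gives $\|R^\lambda(x_s)-x\|\le\|x\|/2$.

Thus, near $0$, the mapping $R^\lambda\circ R^{\lambda'}$ is homotopic to the inclusion through mappings that fix $0$ and send no other point to $0$. The same holds with $\lambda$ and $\lambda'$ exchanged. By excision, $S^\lambda$ and $S^{\lambda'}$ have isomorphic local homology at $0$. After $n$ steps we obtain (a).

(b) and (c). Suppose some $S_T$ is not locally compact. By Proposition 7 and Toruńczyk's theorem, $\Omega_{r_2}$ is locally homeomorphic to $\ell^2$. In particular, $0$ has an open neighborhood in $S$ homeomorphic to $\ell^2$, and has no compact neighborhood in $S$.

Conversely, suppose $0$ has no compact neighborhood in $S$, and let $T\in\mathcal A$ be arbitrary. Then $S\cap2^{-n}r_1\mathbb B$ contains a separated sequence. Proposition 5, with $G^0=g$ and $G^1=T$, gives a bounded separated sequence $(d_j)$ in $C$ with $Td_j=y$ independent of $j$.

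By (3.1), there are $\sigma>0$ and $e\in D$ with $Te=-\sigma y$. The points
$$\frac{\sigma d_j+e}{1+\sigma}$$
form a bounded separated sequence in $S_T$. So $S_T$ is not locally compact.

These two implications prove (b) and the first assertion of (c). For the last assertion, apply the first to the constraint mapping $T$, controlled by $\{T\}$. ∎

For the equality constraints that motivated [1], the theorem takes the following form.

**COROLLARY.** Let $X$ be a separable Banach space and $V$ a separable Banach lattice with compact order intervals. Let $g:X\to V$ be continuous and interval-Lipschitz at $\bar x$ with $r\equiv0$, and let $g(\bar x)=0$. Suppose that for some ball $U$ as in Proposition 1 and some $\delta>0$,
$$T(\mathbb B)\supset\delta\mathbb B\qquad\text{for all }T\in\partial_Ug.$$
If one of these operators has an infinite-dimensional kernel, then $g^{-1}(0)$ is homeomorphic to $\ell^2$ near $\bar x$. If one has a kernel of finite dimension $k$, then $g^{-1}(0)$ is, near $\bar x$, a locally compact ANR with the local homology of $\mathbb R^k$ at every point.

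**PROOF.** By Proposition 1, Theorem 1 applies with $\rho=0$ at every zero of $g$ in $U$. ∎

There is also a global version.

**THEOREM 2.** Let $A$ and $B$ be closed convex cones in the separable Banach spaces $X$ and $V$, and let $g$ be controlled by $\mathcal A$ on all of $X$. Suppose that, for some $\delta>0$,
$$\delta\mathbb B\subset T(A\cap\mathbb B)-(B\cap\mathbb B)\qquad(T\in\mathcal A).$$
Suppose also that the cone $\{h\in A:Th\in B\}$ is not locally compact for some $T\in\mathcal A$. Then, for every $y\in V$, the set
$$S(y)=\{x\in A:g(x)\in B+y\}$$
is homeomorphic to $\ell^2$.

**PROOF.** Put $C=A\times B$ and $G(x,b)=g(x)-b-y$, so that $S(y)$ is homeomorphic to $C\cap G^{-1}(0)$. After the target is renormed, Propositions 2 and 3 apply on the whole space. Since $C$ is a convex cone, $z\mapsto z+\Delta(G,z)$ retracts $C$ onto $C\cap G^{-1}(0)$. Hence $S(y)$ is a nonempty absolute retract.

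At each $\bar x\in S(y)$ we have $A\subset A-\bar x$ and $B\subset B+y-g(\bar x)$. Thus (H2) holds, and one linearized feasible set contains a translate of the cone in the statement. By Theorem 1(c), $S(y)$ is locally homeomorphic to $\ell^2$. A separable metrizable contractible $\ell^2$-manifold is homeomorphic to $\ell^2$; see [13]. ∎

The first example shows that the conclusion is necessarily topological. It combines a standard sign pattern forcing full rank (see [20]) with the digit construction in Gowers and Long [21, Proposition 1.12].

**EXAMPLE 1.** Let
$$\sigma^1=(1,1,-1,-1),\qquad\sigma^2=(1,-1,1,-1),\qquad\sigma^3=(1,-1,-1,1).$$
Put $\eta=1/105$, and let $p_i$ be the support function of the box
$$C_i=\{\xi\in\mathbb R^4:\eta\le\sigma^i_a\xi_a\le1\text{ for all }a\}.$$
The four columns of the sign matrix and their negatives exhaust $\{\pm1\}^3$. Hence every matrix $T$ with $i$th row in $C_i$ satisfies $\|T^*\mu\|_\infty\ge\eta\|\mu\|_1$. These matrices are uniformly surjective.

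To each binary word of length four assign the vector in $\{0,\dots,7\}^4$ whose $a$th coordinate is the binary number obtained by deleting the $a$th digit. Call this set of $16$ vectors $\Gamma$. A lexicographically later word gives a vector that is larger in at least three coordinates. Define
$$E=\Big\{\sum_{j\ge1}10^{-j}\gamma_j:\gamma_j\in\Gamma\Big\}.$$

Let $h$ be the difference of two points of $E$ whose expansions first differ in place $j$. Three coordinates of $h$ have a common sign and modulus at least $\frac29 10^{-j}\ge\|h\|_\infty/35$. Each $\sigma^i$ takes both signs on these coordinates, so
$$p_i(h)\ge\Big(\frac1{35}-3\eta\Big)\|h\|_\infty=0 .$$
Therefore $f_i(x)=\min_{e\in E}p_i(x-e)$ vanishes on $E$, and $f_i(x)-f_i(x')\le p_i(x-x')$. Let $F$ be the zero set of $f=(f_1,f_2,f_3)$.

A nonzero difference of points of $F$ has at least three positive or at least three negative coordinates. Otherwise its signs would agree weakly with some $\pm\sigma^i$, contrary to the last inequality. Write $x\prec x'$ if $x'-x$ has at least three positive coordinates. For $z\in F$, the sets $\{x\prec z\}$ and $\{z\prec x\}$ split $F\setminus\{z\}$ into two relatively open parts.

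It follows that a path in $F$ from $0$ to $10^{-k}(\frac79,\frac79,\frac79,\frac79)$ passes through every point of $10^{-k}E$. For each $j$, this set contains $16^j$ points at mutual distance at least $\frac29 10^{-j-k}$. So every such path has infinite length.

Now define $g:\ell^2(\mathbb R^4)\to\ell^2(\mathbb R^3)$ by applying $f$ in each block. It is interval-Lipschitz, and it is controlled by the block diagonal operators formed from the matrices above. Theorem 2 applies, so $g^{-1}(0)$ is homeomorphic to $\ell^2$. Projection onto the first block shows that points arbitrarily close to $0$ cannot be joined to $0$ by a rectifiable path in $g^{-1}(0)$. Hence no neighborhood of $0$ in this set is bi-Lipschitz homeomorphic to a convex set.

The second example shows that $\partial_Ug$ cannot be replaced by $\partial g(\bar x)$ in the Corollary.

**EXAMPLE 2.** Define $g:\ell^2\times\ell^2\to\ell^2$ by
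$$g(u,w)_k=\min\{u_k,\,2^{1-k}-u_k\}.$$
This mapping is interval-Lipschitz with $M(u,w)=|u|=-m(u,w)$ and $r\equiv0$. Its $k$th coordinate equals $u_k$ near the origin. Hence $\partial g(0)$ consists of the single operator $(u,w)\mapsto u$, which is surjective and has an infinite-dimensional kernel. Nevertheless, $g^{-1}(0)$ is the product of a Cantor set and $\ell^2$.

## 5. SUMMARY

In separable Banach spaces, under (H1) and (H2), a feasible set and its linearizations have the same local homology and are locally compact together. When they are not locally compact, all are locally homeomorphic to $\ell^2$. This applies to continuous interval-Lipschitz constraints without remainder whose range has compact order intervals, provided Robinson's condition holds uniformly on $\partial_Ug$. It requires no complement to the kernels.

Three matters are not settled here. We do not treat general interval-Lipschitz mappings into lattices such as $L^p[0,1]$, where (2.1) can fail. We do not prove that the homeomorphisms can be chosen continuously in the right-hand side. In the locally compact case we identify the local homology and make no claim that the feasible set is a manifold.
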